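\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\step}[1]{\medskip\noindent{\em #1.\/}}

\begin{document}

\title{A martingale proof of concentration\\ for a removal-driven thinning process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Klobusicky and Menon on exponential concentration of the empirical measure in a removal-driven thinning process. An even number of particles start at the quantiles of a probability density on $(0,\infty)$ and drift toward the origin. A particle that arrives there is deleted, together with a uniformly chosen partner. The proof applies the Azuma--Hoeffding inequality to one explicit martingale. It needs no urn asymptotics, no concentration inequality on the permutation group, and no continuity estimates in time. The bound holds for every initial density, has a universal rate constant, and is uniform over all $t\geq 0$. The same martingale gives their estimate for the number of arrivals at the origin, after the necessary correction of a factor of $2$.
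\end{abstract}

\section{Introduction}
\subsection{The kinetic equation and particle system}
Klobusicky and Menon~\cite{KM} studied the following simplified model of grain boundary coarsening. Particles on the half-line travel with velocity $-1$. Whenever one of them reaches $0$ it is deleted, and so is a \emph{partner} picked uniformly from the other particles present. Their main theorem says that the empirical measure concentrates, at an exponential rate in the number of particles, about the solution of
\begin{equation}
\label{eq:ke}
\partial_t f-\partial_x f=-\frac{f(0,t)}{\int_0^\infty f(y,t)\,dy}\,f,\qquad f(x,0)=f_0(x).
\end{equation}
For a probability density $f_0$, this solution is
\begin{equation}
\label{eq:sol}
f(x,t)=\rho(t)f_0(x+t),\qquad \rho(t)=\int_t^\infty f_0(y)\,dy .
\end{equation}

The proof in~\cite{KM} has three parts. The number of deletions, or `internal clock', is estimated by an asymptotic analysis of Laplace transforms in a diminishing urn, after Pittel~\cite{Pittel}. Given the clock, the positions of the survivors are controlled by Maurey's inequality on the permutation group~\cite{Maurey}. Continuity estimates for the empirical measure then make the bound uniform on a finite time interval.

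We show that the clock need not be estimated. Fix $t$, call a particle red if it starts to the right of $t$, and give each red particle a weight in $[-1,1]$. If $m$ particles are present, of which $r$ are red with total weight $s$, then
\begin{equation}
\label{eq:V-intro}
V=\frac{r-1}{m-1}\,s
\end{equation}
is a martingale with bounded increments up to time $t$. At time $t$ all particles present are red, so $V$ is the total weight of the survivors. This replaces the first two parts of the proof. The third part is replaced by a union bound, since deletions can occur only at $n$ deterministic times. The only result we quote is Hoeffding's lemma on bounded random variables.

\subsection{Related work}
The multi-species systems that motivate the model are developed in~\cite{KMP}. For a two-species system, Klobusicky~\cite{K} obtained concentration by discretizing the kinetic equations in space and time. For the present model we know of no earlier proof other than the one in~\cite{KM}.

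Formula \eqref{eq:V-intro} has a combinatorial explanation, although the proofs do not use it. Repeatedly pairing the first unmatched point with a random partner is a standard way to generate a uniform perfect matching. A red particle survives to time $t$ exactly when its mate is red, and the conditional probability of this is $(r-1)/(m-1)$. Thus $V$ is a pair-exposure martingale written in closed form. Such martingales are a standard tool for random pairings; see Wormald~\cite{Wormald}.

With all weights equal to $1$, counting the survivors is equivalent to the sock-sorting problem, which goes back to Daniel Bernoulli; see Steinsaltz~\cite{Steinsaltz}. The closest argument to ours that we know is that of Dudek, Grytczuk and Ruci\'nski~\cite{DGR}. They control this count by an Azuma--Hoeffding inequality for permutations, followed by a union bound over times. Our contribution is to bring these ideas to the thinning process, in a weighted form that can be checked directly from the dynamics.

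\subsection{Statement of results}
\subsubsection{The queueing model}
We keep the setting of~\cite{KM}; theorem numbers refer to its arXiv version. Let $f_0$ be any probability density on $(0,\infty)$. We write $F_0$ both for its distribution function and for the associated measure, so that $\rho=1-F_0$. Throughout, $n$ is a positive even integer, and particle $i$ starts at
\begin{equation}
\label{eq:ic}
a_i=F_0^{-1}\left(\frac{2i-1}{2n}\right),\qquad 1\leq i\leq n .
\end{equation}
Until it is deleted, its position at time $t$ is $a_i-t$. Let $\xi_i(t)=0$ if particle $i$ is deleted at or before time $t$, and $\xi_i(t)=1$ otherwise. The empirical measures are
\[
F^n(t)=\frac1n\sum_{i=1}^n\xi_i(t)\,\delta_{a_i-t},\qquad F^n_0=\frac1n\sum_{i=1}^n\delta_{a_i}.
\]
Since $F_0$ is continuous, $0<a_1<\dots<a_n$ and
\begin{equation}
\label{eq:quantile}
\left|F^n_0((0,x])-F_0(x)\right|\leq\frac1{2n},\qquad x\geq0 .
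\end{equation}

Finite measures on $[0,\infty)$ are compared in the bounded Lipschitz metric
\[
d(\mu,\nu)=\sup_{\|\vp\|_{\BL}\leq1}\langle\mu-\nu,\vp\rangle,\qquad \|\vp\|_{\BL}=\|\vp\|_\infty+\Lip(\vp).
\]
By \eqref{eq:quantile}, $F^n_0$ converges weakly to $F_0$, so $d(F_0^n,F_0)\to0$. The shift of a measure is defined by
\[
\langle S_t^*\mu,\vp\rangle=\int_{(t,\infty)}\vp(x-t)\,\mu(dx).
\]
The measure with density \eqref{eq:sol} is then $\rho(t)S_t^*F_0$.

\subsubsection{Concentration of the empirical measure}
\begin{theorem}
\label{thm:main}
Let $\veps>0$. Choose $x_*\geq0$ with $\rho(x_*)\leq\veps$, and put $J=\lceil x_*/\veps\rceil$. If $n$ is even and so large that
\begin{equation}
\label{eq:n-large}
d(F^n_0,F_0)+\frac3n\leq\frac\veps4,
\end{equation}
then
\begin{equation}
\label{eq:main}
\prob\left(\sup_{t\geq0}d\left(F^n(t),\rho(t)S_t^*F_0\right)>\veps\right)
\leq\frac{24\cdot2^J}{\veps^2}\,e^{-n\veps^2/32}.
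\end{equation}
\end{theorem}

Theorem 3 of~\cite{KM} bounds the same probability, with the supremum restricted to $[0,T]$ and for $n\geq n_\veps$, by
\begin{equation}
\label{eq:KM}
K\left(M_\veps N_\veps+\frac1\veps\right)e^{-\kappa n\veps^2}.
\end{equation}
Here $K$ and $\kappa$ are universal, and $M_\veps$ and $N_\veps$ do not depend on $n$. Theorem~\ref{thm:main} gives this for all $T$ at once, with $K=24$, $\kappa=1/32$, $M_\veps=2^J$ and $N_\veps=\veps^{-2}$. Remark~\ref{rem:constants} compares these parameters with the ones described in~\cite{KM}. Since \eqref{eq:main} is summable in $n$, the Borel--Cantelli lemma gives the strong law.

\begin{corollary}
However the $n$-particle systems are realized on a common probability space, $\sup_{t\geq0}d(F^n(t),\rho(t)S_t^*F_0)\to0$ almost surely as $n\to\infty$ through the even integers.
\end{corollary}

\subsubsection{Concentration of the internal clock}
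Let $nL^n(t)$ be the number of arrivals at the origin during $[0,t]$, and let $L(t)=\frac12(1-\rho(t)^2)$. The next result is not needed for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:clock}
There is a universal constant $C$ such that, for every $\veps>0$ and every even $n\geq C/\veps$,
\begin{equation}
\label{eq:clock}
\prob\left(\sup_{t\geq0}|L^n(t)-L(t)|>\veps\right)\leq\frac2\veps\,e^{-8n\veps^2}.
\end{equation}
\end{theorem}

Theorem 2 of~\cite{KM} states this bound for deviations larger than $\veps/2$, whereas the last display of its proof concerns deviations of size $\veps$. We do not prove the version with $\veps/2$, which is false; see Remark~\ref{rem:half}.

\subsubsection{Outline of the paper}
Section~\ref{sec:point} treats the martingale and gives concentration at a fixed time. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:uniform}, and Theorem~\ref{thm:clock} in Section~\ref{sec:clock}.

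\section{Concentration of the empirical measure at one time}
\label{sec:point}
\subsection{The Azuma--Hoeffding inequality}
Hoeffding's lemma~\cite{Hoeffding} states that $\E e^{\lambda Y}\leq e^{\lambda^2\ell^2/8}$ for all real $\lambda$, if $Y$ has mean zero and takes values in an interval of length $\ell$. It has the following standard consequence~\cite{Azuma,Hoeffding,McDiarmid}.

\begin{lemma}
\label{lem:azuma}
Let $V_0,\dots,V_N$ be a martingale on a finite probability space. Let $\ell_k$ be the difference between the largest and smallest possible values of $V_{k+1}$, given the history up to step $k$. If $\sum_{k<N}\ell_k^2\leq v$ on every path, where $v>0$ is a constant, then
\[
\prob(V_N-V_0\geq u)\leq e^{-2u^2/v},\qquad u>0 .
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp\bigl(\lambda(V_k-V_0)-\frac{\lambda^2}8\sum_{j<k}\ell_j^2\bigr)$ is a supermartingale. Hence $\E e^{\lambda(V_N-V_0)}\leq e^{\lambda^2v/8}$. Apply Markov's inequality with $\lambda=4u/v$.
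\end{proof}

\subsection{A martingale for the weighted urn}
Fix $t\geq0$. As in~\cite{KM}, color particle $i$ white if $a_i\leq t$ and red otherwise. Let $R(t)=\{i:a_i>t\}$ be the set of red labels, and put
\[
p(t)=\frac{(|R(t)|-1)^+}{n-1}\in[0,1].
\]
As long as a white particle is present, the next particle to reach the origin is white, and it arrives by time $t$. No red particle reaches the origin by time $t$. So the evolution on $[0,t]$ is a sequence of at most $n/2$ \emph{draws}, each deleting the leftmost white particle and a uniform partner, which stops when no white particle is left.

Fix weights $c_i\in[-1,1]$ for $i\in R(t)$. After $k$ draws, let $m_k$ be the number of particles present, $r_k$ the number of red particles present, and $s_k$ the total weight of the latter. These quantities are held constant once the draws have stopped. Define
\[
V_k=\frac{r_k-1}{m_k-1}\,s_k,\qquad 0\leq k\leq n/2 .
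\]
The denominator is not zero because $m_k$ is even. At the end $r_k=m_k$, and therefore
\begin{equation}
\label{eq:ends}
V_0=p(t)\sum_{i\in R(t)}c_i,\qquad V_{n/2}=\sum_{i\in R(t)}c_i\,\xi_i(t).
\end{equation}

\begin{lemma}
\label{lem:mart}
The sequence $V_k$ is a martingale with respect to the draws, and $\ell_k\leq2$ for every $k$.
\end{lemma}
\begin{proof}
Consider a draw from the state $(m,r,s)$. A white particle is present, so $r\leq m-1$. If $r\leq1$, then $V=0$ both before and after the draw. Otherwise $m\geq4$, and the next value of $V$ is
\[
\frac{(r-1)s}{m-3}\quad\text{if the partner is white},\qquad
\frac{(r-2)(s-c_i)}{m-3}\quad\text{if it is the red particle $i$}.
\]
There are $m-1$ equally likely partners, of which $m-1-r$ are white. The sum of $s-c_i$ over the red ones is $(r-1)s$. Hence the conditional mean of the next value is
\[
\frac{(m-1-r)+(r-2)}{m-3}\cdot\frac{(r-1)s}{m-1}=\frac{(r-1)s}{m-1},
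\]
which is the current value.

The values for two red partners differ by at most $2(r-2)/(m-3)\leq2$. If a white partner is available, then $r\leq m-2$, and the values for a white and a red partner differ by
\begin{equation}
\label{eq:range}
\frac{|s+(r-2)c_i|}{m-3}\leq\frac{2(r-1)}{m-3}\leq2 .
\end{equation}
Thus $\ell_k\leq2$.
\end{proof}

By \eqref{eq:ends} and Lemma~\ref{lem:azuma} with $v=2n$, for every $t\geq0$, all weights $c_i\in[-1,1]$ and every $\delta>0$,
\begin{equation}
\label{eq:point}
\prob\Bigl(\frac1n\sum_{i\in R(t)}c_i\bigl(\xi_i(t)-p(t)\bigr)\geq\delta\Bigr)\leq e^{-n\delta^2}.
\end{equation}

\section{Uniform concentration of the empirical measure}
\label{sec:uniform}
It remains to reduce the supremum over times and test functions to finitely many instances of \eqref{eq:point}. We divide the half-line into cells and write an $\ell^1$ norm as a maximum over signs, as is customary for multinomial counts.

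\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\|\vp\|_{\BL}\leq1$ and $t\geq0$, put $\vp_t(x)=\vp((x-t)^+)$. The supremum norm and the Lipschitz constant of $\vp_t$ are no larger than those of $\vp$.

\step{1} We first compare $p(t)S_t^*F^n_0$ with the limit. Since $0\leq|R(t)|/n-p(t)\leq1/n$, inequality \eqref{eq:quantile} gives
\begin{equation}
\label{eq:p-rho}
|p(t)-\rho(t)|\leq\frac3{2n}.
\end{equation}
Next, $\langle S_t^*\mu,\vp\rangle=\langle\mu,\vp_t\rangle-\vp(0)\mu([0,t])$ for any finite measure $\mu$. So \eqref{eq:quantile} also gives $d(S_t^*F^n_0,S_t^*F_0)\leq d(F^n_0,F_0)+1/(2n)$. Therefore
\begin{equation}
\label{eq:mean}
d\left(p(t)S_t^*F^n_0,\rho(t)S_t^*F_0\right)\leq d(F^n_0,F_0)+\frac2n .
\end{equation}

\step{2} Let $\eta_i(t)=\xi_i(t)-p(t)$ for $i\in R(t)$, and $\eta_i(t)=0$ otherwise. Suppressing the argument $t$, we have $|\eta_i|\leq1$ and
\begin{equation}
\label{eq:fluct}
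\langle F^n(t)-p\,S_t^*F^n_0,\vp\rangle=\frac1n\sum_{i=1}^n\vp_t(a_i)\,\eta_i .
\end{equation}
Partition $(0,\infty)$ into the cells $I_j=((j-1)\veps,j\veps]$, $1\leq j\leq J$, and the tail $I_0=(J\veps,\infty)$. Set
\[
\Delta_j(t)=\frac1n\sum_{i:\,a_i\in I_j}\eta_i(t),\qquad D(t)=\sum_{j=0}^J|\Delta_j(t)| .
\]
On each of $I_1,\dots,I_J$, replace $\vp_t$ by its value at the midpoint. This shows that these cells together contribute at most
\[
\sum_{j=1}^J|\Delta_j|+\frac\veps2\Lip(\vp)
\]
to \eqref{eq:fluct}. For the tail, checking the two values of $\xi_i$ shows that $|\eta_i|=2p(1-p)+(1-2p)\eta_i$ for $i\in R(t)$. Hence $|\eta_i|\leq\frac12+(1-2p)\eta_i$ for every $i$. Since $F^n_0(I_0)\leq\veps+1/(2n)$, the tail contributes at most
\[
\|\vp\|_\infty\left(\frac\veps2+\frac1{4n}+|\Delta_0|\right).
\]
We add these two bounds and use $\|\vp\|_\infty+\Lip(\vp)\leq1$, \eqref{eq:mean} and \eqref{eq:n-large}. For every $t\geq0$, this gives
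\begin{equation}
\label{eq:reduce}
d\left(F^n(t),\rho(t)S_t^*F_0\right)\leq D(t)+\frac\veps2+d(F^n_0,F_0)+\frac3n\leq D(t)+\frac{3\veps}4 .
\end{equation}

\step{3} Deletions occur only at times in $\{a_1,\dots,a_n\}$, and $R(t)$ changes only at these times. Thus $D$ is constant on each interval $[a_k,a_{k+1})$, and it vanishes for $t<a_1$ and for $t\geq a_n$.

Furthermore, $D(t)$ is the maximum of $\sum_{j=0}^J\sigma_j\Delta_j(t)$ over the $2^{J+1}$ choices of signs $\sigma_j=\pm1$. Each of these sums has the form in \eqref{eq:point}, with $c_i=\sigma_j$ for $a_i\in I_j$. A union bound over the times $a_k$ and the signs gives
\[
\prob\left(\sup_{t\geq0}D(t)>\frac\veps4\right)\leq2^{J+1}n\,e^{-n\veps^2/16}.
\]
Finally, $ne^{-n\veps^2/32}\leq32/(e\veps^2)\leq12/\veps^2$. Together with \eqref{eq:reduce}, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}
\label{rem:constants}
In~\cite{KM}, $N_\veps\geq1$ is the size of a time grid, which depends on $T$ and on the modulus of continuity of $F_0$. The parameter $M_\veps$ is the number of balls of radius $\veps$, in the supremum norm, needed to cover the unit ball of $\BL([0,x_*])$. For $\veps\leq1/4$, Theorem~\ref{thm:main} also implies \eqref{eq:KM} with this $M_\veps$ and with $N_\veps=1$.

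To see this, place a tent of height $\pm2\veps$ on each of $q=\lfloor x_*/(8\veps)\rfloor$ consecutive intervals of length $8\veps$. The resulting $2^q$ functions lie in the unit ball and are at mutual distance $4\veps$. So $M_\veps\geq2^q$, and $2^J\leq(2M_\veps)^8$. A probability is at most its tenth root, so the left side of \eqref{eq:main} is at most
\[
\left(24\,(2M_\veps)^8\veps^{-2}\right)^{1/10}e^{-n\veps^2/320}\leq3\left(M_\veps+\frac1\veps\right)e^{-n\veps^2/320}.
\]
\end{remark}

\section{The concentration estimate for $L^n(t)$}
\label{sec:clock}
The clock corresponds to the weights $c_i=1$, so \eqref{eq:point} already gives exponential concentration at a fixed time. To reach the constant $8$ in \eqref{eq:clock}, we sum the bounds \eqref{eq:range} more carefully.

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Both $L^n$ and $L$ take values in $[0,1/2]$, so we may assume $\veps<1/2$. We take $C\geq200$. Then $n\geq400$ and $1/n\leq\veps/40$.

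\step{1} Fix $t$, let all $c_i=1$, and let $X=V_{n/2}=n-2nL^n(t)$ be the number of survivors. The draws are made from states with $m=n,n-2,\dots,X+2$. From such a state $(m-X)/2$ draws remain, and each deletes at most one red particle. Hence $2r\leq m+X$.

All red partners now give the same value of $V$. So if $m\geq4$, then \eqref{eq:range} bounds $\ell_k$ for this draw by $1+y/(m-3)$, where $y=X+1$. The last two draws contribute at most $8$ to $\sum_k\ell_k^2$. For each earlier draw, $m\geq X+6$ and $\ell_k^2\leq\frac12\int_{m-5}^{m-3}(1+y/u)^2\,du$. Thus, if there are more than two draws,
\[
\sum_k\ell_k^2\leq8+\frac12\int_y^n\Bigl(1+\frac yu\Bigr)^2du\leq8+\frac n2+y\log\frac ny\leq8+\frac n2+\frac ne\leq\frac{8n}9 .
\]
The bound $8n/9$ is trivial if there are at most two draws, so it holds on every path.

\step{2} Lemma~\ref{lem:azuma}, applied to $V$ and $-V$, gives $\prob(|X-V_0|\geq2n\delta)\leq2e^{-9n\delta^2}$ for $\delta>0$. Here $V_0=p(t)|R(t)|$, so $|V_0/n-\rho(t)^2|\leq2/n$ by \eqref{eq:quantile} and \eqref{eq:p-rho}. Since $2(L(t)-L^n(t))=X/n-\rho(t)^2$, we obtain
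\begin{equation}
\label{eq:clock-point}
\prob\left(|L^n(t)-L(t)|>\delta+\frac1n\right)\leq2e^{-9n\delta^2}.
\end{equation}

\step{3} We finish with the Glivenko--Cantelli argument, as in~\cite{KM}. Both $L^n$ and $L$ increase from $0$ to $1/2$, and $L$ is continuous. Let $N=\lceil20/\veps\rceil$, and choose $t_j$ with $L(t_j)=j/(2N)$ for $1\leq j<N$. By monotonicity,
\[
\sup_{t\geq0}|L^n(t)-L(t)|\leq\max_{1\leq j<N}|L^n(t_j)-L(t_j)|+\frac\veps{40}.
\]
Using \eqref{eq:clock-point} with $\delta=19\veps/20$ at each $t_j$, we find
\[
\prob\left(\sup_{t\geq0}|L^n(t)-L(t)|>\veps\right)\leq\frac{40}\veps\,e^{-8.1\,n\veps^2}.
\]
If $n\veps^2\geq30$, this implies \eqref{eq:clock}, because $e^3>20$. If $n\veps^2<30$, then $1/\veps>C/30$, and the right side of \eqref{eq:clock} exceeds $Ce^{-240}/15$. This is at least $1$ for a sufficiently large universal $C$.
\end{proof}

\begin{remark}
\label{rem:half}
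The deviation $\veps$ in \eqref{eq:clock} cannot be replaced by $\veps/2$, even for large $n$. Choose $t$ with $F_0(t)=1/2$, so that $n/2$ particles are white and $L(t)=3/8$. Every partner drawn up to time $t$ is red with probability
\[
\prod_{k=1}^{n/2}\frac k{2k-1}\geq2^{-n/2}.
\]
On this event $L^n(t)=1/2$, a deviation of $1/8$. With $\veps=2/9$, the modified inequality would give $2^{-n/2}\leq9e^{-32n/81}$. This fails for large $n$, since $\frac12\log2<\frac{32}{81}$.
\end{remark}

\end{document}
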